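\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Breaking the Square-Root Bottleneck on Every Support with the Global 2-Coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known recovery guarantee in terms of the global 2-coherence $\nu_k$ requires $\sqrt{k}\,\nu_k<1$. We show that when the values of the coefficients are random, the factor $\sqrt k$ can be replaced by a power of $\log d$, where $d$ is the number of atoms. The support is arbitrary, and its atoms may be linearly dependent. For Gaussian coefficients and $\nu_k=o(\log^{-4}d)$, a polynomial-time algorithm finds, with probability $1-o(1)$, a set of $(1+o(1))k$ atoms containing the support, and hence an exact representation of that size. A similar result holds for arbitrary coefficients of polynomial dynamic range after a small random relative perturbation.
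\end{abstract}

\section{Introduction}

A basic task in compressive sensing is to find a sparse representation of a signal $f=\Phi a$, where $\Phi\in\R^{n\times d}$ is a known dictionary and $a$ has an unknown support $\Lambda\subseteq[d]$ of size $k$. Throughout, $d\ge2$ and the columns (atoms) $\phi_j$ have unit norm. We write $M=\max_{i\ne j}|\ip{\phi_i}{\phi_j}|$ for the mutual coherence and $\delta_k$ for the restricted isometry constant. Yang and de Hoog \cite{YH} linked these two quantities by a third.

\begin{defn}
The \emph{global 2-coherence} of $\Phi$ is
\[
\nu_k=\max_{i\in[d]}\ \max_{V\subseteq[d]\setminus\{i\},\ |V|\le k}\Big(\sum_{j\in V}\ip{\phi_i}{\phi_j}^2\Big)^{1/2}.
\]
\end{defn}

They proved that weak orthogonal matching pursuit (WOMP) with parameter $\rho\le1$ recovers $a$ in $k$ iterations if
\begin{equation}\label{eq:YH}
\sqrt k\,\nu_k<\rho(1-\delta_k).
\end{equation}
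The isometry condition which they deduced for $\rho=1$ was later made sharp by Mo \cite{Mo}. If $d\ge2n$, the Welch bound gives $\nu_k^2\ge k/(2n)$, so \eqref{eq:YH} forces $k<\sqrt{2n}$. This is the square-root bottleneck.

The usual way past the bottleneck is to choose $\Lambda$ at random. In an incoherent tight frame, most subdictionaries of size $c/(M^2\log d)$ are well conditioned, and $\ell_1$ minimization then recovers coefficients with random signs \cite{Tropp08,CP}. Kuppinger, Durisi and B\"olcskei \cite{KDB} allow part of the support to be arbitrary, provided it lies in a sufficiently incoherent subdictionary. The average-case analysis of orthogonal matching pursuit in \cite{Schnass} also relies on a well-conditioned support.

Much less is known when the whole support is arbitrary. Thresholding succeeds for random signs if $\nu_k\sqrt{\log d}$ is small compared with the ratio of the smallest to the largest coefficient \cite{SV}, but for Gaussian coefficients this ratio is of order at most $1/k$. Tropp \cite{Tropp10} showed that a generic combination of atoms has no substantially different sparse representation, without giving an algorithm. For spikes and sines, the algorithm of Dragotti and Lu \cite{DL} handles all signals with $k<\sqrt{2n}$. Specially designed explicit matrices are now known to be restricted isometries up to $k=n^{2/3-o(1)}$ \cite{KM}. For general dictionaries, however, worst-case sparse approximation is Unique Games hard already at $M=k^{-1+\epsilon}$ \cite{Civril}.

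We ask what a small $\nu_k$ guarantees by itself, when both $\sqrt k$ and $\delta_k$ are deleted from \eqref{eq:YH}. It gives no lower bound on the smallest singular value of $\Phi_\Lambda$. Thus $a$ need not be determined by $f$, and the natural goal is a small set of atoms containing $\Lambda$. We show that such a set can be found in polynomial time for \emph{every} support, as soon as $\nu_k$ is below an inverse power of $\log d$ and the values of the coefficients are slightly random. For $M=O(n^{-1/2})$ this allows $k=n/\operatorname{polylog}d$, which is optimal up to logarithms. We need neither random signs nor a bound on the norm of $\Phi$.

\section{Global 2-Coherence and Closure}

Since $\nu_k$ is nondecreasing and $\nu_k/\sqrt k$ is nonincreasing \cite{YH},
\begin{equation}\label{eq:mono}
M\le\nu_k\le\nu_K\le\sqrt{K/k}\;\nu_k\le\sqrt K\,M\qquad(K\ge k).
\end{equation}
For $V\subseteq[d]$, let $P_V$ be the orthogonal projection onto the span of the atoms indexed by $V$.

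\begin{defn}
For $0<\eta\le1$, the \emph{$\eta$-closure} of $V$ is
\[
\cl_\eta(V)=\{j\in[d]:\|P_V\phi_j\|_2\ge\eta\}\supseteq V.
\]
\end{defn}

If $\delta_{|V|+1}$ is small compared with $\eta$, then $\cl_\eta(V)=V$. The 2-coherence gives a weaker property, which will be our substitute for restricted isometry. Its proof starts from a Frobenius norm count of small eigenvalues, similar to the rank estimates in \cite{Tropp10}. All proofs are in the Appendix.

\begin{lem}\label{lem:closure}
If $\nu_K<\eta/4$ and $|V|\le K$, then
\[
|\cl_\eta(V)|\le\big(1+16\nu_K^2/\eta^2\big)|V|.
\]
\end{lem}

The next two remarks show what a small 2-coherence does not provide.

\begin{rmk}[Some randomness is needed]
Let $v_1,\dots,v_N$ be arbitrary unit vectors and let $f$ lie in their span. Replace each $v_l$ by the $m$ atoms $\sqrt{1-\gamma^2}\,s_{l,i}+\gamma v_l$, where $\gamma=1/(mN)$ and the sets $\{s_{l,i}\}_{i\le m}$ are centered regular simplices of unit vectors in new, mutually orthogonal subspaces. Then $\nu_K^2\le2/(m-1)$ for all $K$. Every representation of $f$ is constant on each simplex, so the new representations correspond to the old ones, with all sparsities multiplied by $m$. In the worst case, finding a nearly sparsest representation is therefore as hard as in an arbitrary dictionary, for which see \cite{AK}.
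\end{rmk}

\begin{rmk}[Basis pursuit is not enough]
Let $k\ge3$ be odd. Take orthonormal atoms $e_1,\dots,e_N$, a centered regular simplex $s_1,\dots,s_k$ of unit vectors orthogonal to them, and the atoms
\[
\phi_i=\sqrt{1-\gamma^2}\,s_i+\gamma N^{-1/2}\textstyle\sum_je_j,\qquad\gamma=1/(2k\sqrt N).
\]
Again $\nu_K^2\le2/(k-1)$ for all $K$. The representations of $f=\sum_ia_i\phi_i$ have coefficient $a_i-\xi$ on $\phi_i$ and $\xi/(2N)$ on each $e_j$, with $\xi\in\R$. Their $\ell_1$ norm $\sum_i|a_i-\xi|+|\xi|/2$ is minimal only at the median of the $a_i$. So for every choice of nonzero coefficients, the $\ell_1$ minimizer drops a correct atom and uses all $N$ wrong ones.
\end{rmk}

\section{Main Results}

Algorithm~\ref{alg} keeps the orthogonal projection of WOMP but changes the selection rule. It samples atoms with weights given by a smoothed $\ell_1$ problem and then takes a closure. Its parameters are a scale $A>0$ and integers $T\ge1$ and $L\ge\max\{T,\log(2d)\}$. In particular $L\ge2$. We always put
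\[
\tau_t=2^{-t}A,\qquad\eta=\frac1{1500\,L^{5/2}}.
\]
Solving an $\ell_1$ problem repeatedly, with no penalty on the atoms already detected, is the iterative support detection of Wang and Yin \cite{WY}. The $\cosh$ potential is dual to the regularizer of \cite{GHS}.

\begin{algorithm}
\caption{Sampling and Closure Pursuit (SCP)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} dictionary $\Phi$, signal $f$, parameters $A,T,L$, and an initial set $U_0$.
\FOR{$t=1,\dots,T$}
\STATE Solve
\[
y=\argmin_{P_{U_{t-1}}y=0}\ \frac12\|y\|_2^2+e^{-2L}\sum_{j=1}^d\cosh\ip{y}{\phi_j}-\frac{\ip{y}{f}}{\tau_t}.
\]
\STATE Put $\omega_j=e^{-2L}\cosh\ip{y}{\phi_j}$ and draw independent Poisson variables $N_j$ with means $100L\omega_j$.
\STATE Put $U_t=\cl_\eta\big(U_{t-1}\cup\{j:N_j>0\}\big)$.
\ENDFOR
\STATE \textbf{Output:} $U_T$, and a minimizer $\hat a$ of $\|f-\Phi x\|_2$ over $\supp(x)\subseteq U_T$.
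\end{algorithmic}
\end{algorithm}

\begin{rmk}[Running time]
The objective in line 3 is strongly convex. Comparison with $y=0$ shows that its minimizer satisfies $\|y\|_2\le2\|f\|_2/\tau_t$ and $|\ip{y}{\phi_j}|\le2L+\log(2+\|f\|_2^2/\tau_t^2)$. On this region the ellipsoid method finds $y$ to accuracy $\xi$ with a number of arithmetic operations polynomial in $n$, $d$, $L$, $\log(2+\|f\|_2/A)$ and $\log(1/\xi)$. Only the events $\{N_j>0\}$ are used, and their probabilities are $1$-Lipschitz in $y$. Hence this error changes the law of $U_T$ by at most $Td\xi$ in total variation. We analyze the exact iteration.
\end{rmk}

The first lemma is the main step. It says that, whatever the rest of the signal is, an atom can escape detection only if its coefficient lies in a set of small measure.

\begin{lem}\label{lem:detect}
Assume $M\le\eta$. Fix $f_0\in\R^n$, $i\in[d]$, $U_0\subseteq[d]$ and $1\le t\le T$. There is a function $F\ge0$ with $\int_\R F(u)\,du\le49L\tau_t$ such that, for every $u\in\R$, SCP applied to $f_0+u\phi_i$ satisfies
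\[
\PP(i\notin U_t)\le F(u)+e^{-2L}.
\]
\end{lem}

In one iteration, the values of $u$ that can escape form a short interval, by convexity. The difficulty is that this interval depends on the earlier selections, which themselves depend on $u$. The closure resolves this. An atom that escapes it is nearly orthogonal to everything in use, so the random selections reveal almost nothing about its coefficient. Varying one coefficient at a time is a standard device in smoothed analysis \cite{BV}. Controlling adaptivity by limiting the information released comes from adaptive data analysis \cite{Dwork}, and the quantity we bound is the exponential of the maximal leakage \cite{IWK}.

The second lemma says that few atoms are added as long as little has been missed. Let $Z$ be the sum of all the $N_j$ over all iterations, and put $\Delta_t=\sum_{j\notin U_t}|a_j|$.

\begin{lem}\label{lem:size}
Let $f=\Phi a+w$ with $|a_j|\le A$ for all $j\notin U_0$.
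\begin{enumerate}[a)]
\item The weights in iteration $t$ satisfy
\[
\sum_j\omega_j\le de^{-L}+\frac{11\Delta_{t-1}}{\tau_t}+\frac{\|w\|_2^2}{\tau_t^2}.
\]
\item If $\nu_K<\eta/4$ and $B:=(1+16\nu_K^2/\eta^2)^T(|U_0|+Z)\le K$, then $|U_T|\le B$.
\end{enumerate}
\end{lem}

We now fix an arbitrary set $\Lambda$ with $|\Lambda|=k\ge1$ and consider $f=\Phi a+w$, where $(a,w)$ is random and $\supp(a)=\Lambda$.

\begin{defn}
Let $\beta\ge1$. The coefficients are \emph{$\beta$-smooth} if, for each $i\in\Lambda$, the conditional law of $a_i$ given $w$ and the other coefficients has a density $p(u)\le\beta/|u|$.
\end{defn}

If $w$ is independent of $a$, then independent centered Gaussians with arbitrary variances are $1$-smooth. For another example, take any vector $a^0$ with support $\Lambda$ and put $a_i=a_i^0(1+\sigma\xi_i)$, where $0<\sigma\le1/2$ and the $\xi_i$ are independent and uniform on $[-1,1]$. These coefficients are $(1/\sigma)$-smooth and have the same signs as $a^0$.

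\begin{thm}\label{thm:main}
Let the coefficients be $\beta$-smooth, let $0<\alpha<1$, and put $K=\lceil10^6\beta kL^3/\alpha\rceil$ and $\epsilon=\sqrt k\,\tau_T$. Let $\mathcal G$ be the event that $\|a\|_\infty\le A$ and $\|w\|_2\le\epsilon$. If
\begin{equation}\label{eq:cond}
\nu_K\le\frac1{6000\,L^3},
\end{equation}
then, with probability at least $\PP(\mathcal G)-\alpha$, SCP with $U_0=\emptyset$ satisfies
\begin{enumerate}[a)]
\item $|U_T|\le K$;
\item $\displaystyle\sum_{j\notin U_T}|a_j|\le\frac{100\beta L}{\alpha}\sqrt k\,\epsilon$.
\end{enumerate}
\end{thm}

If every nonzero $|a_i|$ exceeds the bound in b), then $\Lambda\subseteq U_T$ and $\|f-\Phi\hat a\|_2\le\|w\|_2$. Without noise this is achieved in logarithmically many iterations.

\begin{cor}\label{cor:exact}
Let $f=\Phi a$ with $\beta$-smooth coefficients and $A/R\le|a_i|\le A$ on $\Lambda$. Put $T=L=\lceil2\log_2(200\beta dR/\alpha)\rceil$, and let $\alpha$ and $K$ be as above. If
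\begin{equation}\label{eq:new}
\sqrt\beta\,\nu_k\le10^{-7}\sqrt\alpha\,L^{-9/2},
\end{equation}
then, with probability at least $1-\alpha$, SCP with $U_0=\emptyset$ gives $\Lambda\subseteq U_T$, $|U_T|\le K$ and $\Phi\hat a=f$. If in addition any $K$ atoms are linearly independent, then $\hat a=a$ on this event.
\end{cor}

Compared with \eqref{eq:YH}, condition \eqref{eq:new} has no isometry constant, and $\beta$ takes the place of $k$. By \eqref{eq:mono} it holds whenever $k\le10^{-14}\alpha/(\beta M^2L^9)$.

For standard Gaussian coefficients, one initial thresholding step makes the output almost as small as the support.

\begin{thm}\label{thm:gauss}
There are absolute constants $c,C>0$ with the following property. Let $f=\Phi a$, where the $a_i$, $i\in\Lambda$, are independent standard Gaussians. Put
\[
T=L=\lceil3\log_2d\rceil,\qquad\nu=\max\{\nu_k,1/d\},\qquad A=8\nu\sqrt L,\qquad\zeta=L^2\sqrt\nu.
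\]
Draw an independent standard Gaussian vector $z\in\R^n$, and start SCP from
\[
U_0=\{j:|\ip{f+\nu z}{\phi_j}|>A/2\}.
\]
If $\zeta\le c$, then with probability at least $1-C\zeta$,
\[
\Lambda\subseteq U_T,\qquad|U_T|\le(1+2\zeta)k,\qquad\Phi\hat a=f.
\]
\end{thm}

\begin{cor}\label{cor:spikes}
Let $n\to\infty$ through the primes, and let $\Phi$ be the union of the standard basis and the real Fourier basis of $\R^n$. If $k=o(n/\log^8n)$, then for every support of size $k$ with standard Gaussian coefficients, the algorithm of Theorem~\ref{thm:gauss} returns $\hat a=a$ with probability $1-o(1)$, uniformly in the support.
\end{cor}

\begin{rmk}
The conclusions $\hat a=a$ use exact arithmetic in the final least squares step, because $\Phi_{U_T}$ may be very badly conditioned. The guarantees on $U_T$ do not depend on its conditioning.
\end{rmk}

\section{Conclusion}

A polylogarithmically small global 2-coherence is enough to enclose an arbitrary support in a small set of atoms in polynomial time, provided the coefficients are slightly random. Thus the square-root bottleneck can be broken with no randomness in the dictionary or in the support. We have not optimized the constants or the powers of the logarithms. It remains open whether the dependence on $1/\alpha$ can be made logarithmic, and whether the dependence on $\log R$ can be removed.

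\appendix

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
Write $\nu=\nu_K$. Every set $Y$ with $|Y|\le K$ satisfies
\begin{equation}\label{eq:frob}
\|\Phi_Y^T\Phi_Y-I\|_F^2\le\nu^2|Y|.
\end{equation}
Split $P_V=P'+P''$, where $P'$ and $P''$ are the spectral projections of $\Phi_V\Phi_V^T$ for the intervals $(0,1/2)$ and $[1/2,\infty)$. Each eigenvalue in $(0,1/2)$ contributes at least $1/4$ to \eqref{eq:frob} with $Y=V$. So the rank $r$ of $P'$ is at most $4\nu^2|V|$.

Let $X=\cl_\eta(V)\setminus V$. For $j\in X$,
\[
\|P''\phi_j\|_2^2\le2\|\Phi_V^T\phi_j\|_2^2\le2\nu^2\le\eta^2/2,
\]
and therefore $\|P'\phi_j\|_2^2\ge\eta^2/2$. Choose $Y\subseteq X$ of size $m=\min\{|X|,K\}$. The trace of $P'\Phi_Y\Phi_Y^T$ is at most the sum of the $\min\{r,m\}$ largest eigenvalues of $\Phi_Y^T\Phi_Y$. By \eqref{eq:frob} and the Cauchy--Schwarz inequality,
\[
\frac{m\eta^2}2\le r+\nu\sqrt{rm}\le\frac{3r}2+\frac{m\nu^2}2\le\frac{3r}2+\frac{m\eta^2}8.
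\]
Thus $m\le4r/\eta^2\le16\nu^2|V|/\eta^2<K$. Hence $m=|X|$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:detect}]
In Steps 1--4 we study one iteration, with a fixed incoming set $U$, a scale $\tau$, and the signal $f_0+u\phi_i$. Put $Q=I-P_U$ and $\psi_j=\ip{y}{\phi_j}$. A dot denotes differentiation in $u$.

\emph{Step 1: dependence on $u$.} The minimizer $y\in\operatorname{range}Q$ is characterized by
\begin{equation}\label{eq:stat}
y+e^{-2L}\sum_j\sinh(\psi_j)\,Q\phi_j=Qf/\tau.
\end{equation}
The Hessian is positive definite, so $y$ is smooth in $u$, and $\dot y$ is the unique solution in $\operatorname{range}Q$ of
\begin{equation}\label{eq:diff}
\dot y+\sum_j\omega_j\ip{\dot y}{\phi_j}Q\phi_j=Q\phi_i/\tau.
\end{equation}
Define the continuous function
\begin{equation}\label{eq:kappa}
\kappa=\kappa(u)=\min_{v\in\operatorname{range}Q}\Big\{\|\phi_i-v\|_2^2+\sum_{j\ne i}\omega_j\ip{v}{\phi_j}^2\Big\}\in[0,1].
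\end{equation}
Let $v$ be the minimizer and put $g=\phi_i-v$. The optimality condition is
\begin{equation}\label{eq:g}
g=P_U\phi_i+\sum_{j\ne i}\omega_j\ip{v}{\phi_j}Q\phi_j.
\end{equation}
It gives $\ip{g}{v}=\sum_{j\ne i}\omega_j\ip{v}{\phi_j}^2$. Consequently
\begin{equation}\label{eq:gfacts}
\ip{g}{\phi_i}=\kappa,\qquad\ip{v}{\phi_i}=1-\kappa,\qquad\|P_U\phi_i\|_2^2\le\|g\|_2^2\le\kappa.
\end{equation}
Comparing \eqref{eq:g} with \eqref{eq:diff}, we find $\tau\dot y=v/(1+\omega_i(1-\kappa))$. Hence
\begin{equation}\label{eq:rates}
\tau\dot\psi_i=\frac{1-\kappa}{1+\omega_i(1-\kappa)}\ge0,\qquad
\tau|\dot\psi_j|\le M+\sqrt\kappa\quad(j\ne i),\qquad
\tau^2\sum_{j\ne i}\omega_j\dot\psi_j^2\le\kappa.
\end{equation}
Also $|\dot\omega_j|/\omega_j\le|\dot\psi_j|$, since $|\tanh|\le1$. We call $u$ \emph{quiet} if $\omega_i(u)\le1$ and $\kappa(u)\le16\eta^2$.

\emph{Step 2: if $u$ is not quiet, then $i$ is left out with probability at most $e^{-2L}$.} If $\omega_i>1$, then $\PP(N_i=0)\le e^{-100L}$. Suppose instead that $\kappa>16\eta^2$. We use Maurey's empirical method \cite{Pisier}. Write $(N_j)$ as a sum of $2L$ independent copies of a vector $(N_j')$ of independent Poisson variables with means $50\omega_j$. For one copy put
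\[
\hat g=P_U\phi_i+\frac1{50}\sum_{j\ne i}N_j'\ip{v}{\phi_j}Q\phi_j.
\]
This vector lies in the span of the atoms indexed by $V=U\cup\{j:N_j>0\}$, and $\E\hat g=g$ by \eqref{eq:g}. For $j\ne i$ we have $|\ip{Q\phi_j}{\phi_i}|\le M+\|P_U\phi_i\|_2\le2\sqrt\kappa$. Therefore
\[
\E\|\hat g-g\|_2^2\le\frac{\kappa}{50},\qquad\operatorname{Var}\ip{\hat g}{\phi_i}\le\frac{4\kappa^2}{50}.
\]
By \eqref{eq:gfacts} and Chebyshev's inequality, the bounds $\|\hat g\|_2\le2\sqrt\kappa$ and $\ip{\hat g}{\phi_i}\ge\kappa/2$ both hold, except with probability at most $1/50+16/50<1/e$. When they hold,
\[
\|P_V\phi_i\|_2\ge\ip{\hat g}{\phi_i}/\|\hat g\|_2\ge\sqrt\kappa/4>\eta,
\]
so $i\in\cl_\eta(V)$. All $2L$ copies fail with probability at most $e^{-2L}$.

\emph{Step 3: the quiet values lie in a short interval $J$.} If no value is quiet, put $J=\emptyset$. Otherwise fix a quiet $u_0$ and put $J=\{u:\omega_i(u)\le1\}$. This set contains all quiet values. It is a closed interval because $\psi_i$ is continuous and nondecreasing, and on it $|\psi_i|\le2L+\log2\le3L$. We claim that
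\begin{equation}\label{eq:window}
|J|\le18L\tau\qquad\text{and}\qquad\kappa\le49\eta^2\ \text{ on }J.
\end{equation}

Let $J'$ be the connected component of $u_0$ in the closed set $\{u\in J:\kappa(u)\le49\eta^2\}$. On $J'$ we have $\kappa\le1/2$ and $\omega_i\le1$. So \eqref{eq:rates} gives $\tau\dot\psi_i\ge1/3$, and thus $|J'|\le18L\tau$. It also gives $\tau|\dot\psi_j|\le8\eta$ for $j\ne i$, whence
\[
\Big|\log\frac{\omega_j(u)}{\omega_j(u_0)}\Big|\le144L\eta\le1\qquad(u\in J',\ j\ne i).
\]
By \eqref{eq:kappa}, it follows that $\kappa(u)\le e\,\kappa(u_0)\le16e\eta^2<49\eta^2$ on $J'$. Hence $J'$ is both open and closed in $J$. So $J'=J$, which proves \eqref{eq:window}.

\emph{Step 4: the sample reveals little about $u\in J$.} Let $\pi_u$ be the probability mass function of $N=(N_j)_{j\ne i}$, and put $\lambda_j=100L\omega_j$. Then
\[
\frac{\dot\pi_u(N)}{\pi_u(N)}=\sum_{j\ne i}(N_j-\lambda_j)\frac{\dot\omega_j}{\omega_j}.
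\]
For $u\in J$, the Cauchy--Schwarz inequality, \eqref{eq:rates} and \eqref{eq:window} give
\[
\sum_N|\dot\pi_u(N)|\le\Big(\sum_{j\ne i}\lambda_j\dot\psi_j^2\Big)^{1/2}\le\frac{70\eta\sqrt L}{\tau}.
\]
Since $\sup_{u\in J}\pi_u(N)\le\pi_{u_0}(N)+\int_J|\dot\pi_u(N)|\,du$, we obtain, for nonempty $J$,
\begin{equation}\label{eq:leak}
\sum_N\sup_{u\in J}\pi_u(N)\le1+1260\,\eta L^{3/2}\le1+\frac1L.
\end{equation}

\emph{Step 5: composition.} Write $J_s(U)$ and $\pi_{s,U,u}$ for the objects above at the scale $\tau_s$. Put $U^N=\cl_\eta(U\cup\{j\ne i:N_j>0\})$. This set is determined by $U$ and $N$ and does not depend on $u$. Define, backwards in $s$,
\[
F_t(U,u)=\one_{J_t(U)}(u),\qquad
F_s(U,u)=\one_{J_s(U)}(u)\sum_N\pi_{s,U,u}(N)\,F_{s+1}(U^N,u)\quad(1\le s<t).
\]
We claim that a run started from $U_{s-1}=U$ has $i\notin U_t$ with probability at most $F_s(U,u)+e^{-2L}$. If $u\notin J_s(U)$, this follows from Step 2, because the sets $U_s$ increase. If $u\in J_s(U)$, it is trivial for $s=t$. For $s<t$ it follows by backward induction, because $i\notin U_t$ forces $N_i=0$ in iteration $s$, and then $U_s=U^N$.

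By \eqref{eq:leak}, for $s<t$,
\[
\int F_s(U,u)\,du\le\Big(1+\frac1L\Big)\max_{U'}\int F_{s+1}(U',u)\,du.
\]
Since $t\le L$, \eqref{eq:window} shows that $F=F_1(U_0,\cdot)$ has integral at most $18eL\tau_t\le49L\tau_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
a) Write $\tau=\tau_t$, $\psi_j=\ip{y}{\phi_j}$, $x_j=e^{-2L}\sinh\psi_j$ and $X=\sum_jx_j\psi_j$. All terms of $X$ are nonnegative. Take the inner product of \eqref{eq:stat} with $y$. Since $\psi_j=0$ on $U_{t-1}$ and $\ip{y}{w}/\tau\le\|y\|_2^2+\|w\|_2^2/(4\tau^2)$, we get
\[
X\le\sum_{j\notin U_{t-1}}\frac{|a_j||\psi_j|}{\tau}+\frac{\|w\|_2^2}{4\tau^2}.
\]
If $|x_j|\ge2|a_j|/\tau$, the $j$-th term of the sum is at most $x_j\psi_j/2$. Otherwise $|x_j|\le2A/\tau\le2^{L+1}$, so
\[
e^{|\psi_j|}\le1+2\sinh|\psi_j|\le1+2^{L+2}e^{2L}\le e^{4L},
\]
and the term is at most $4L|a_j|/\tau$. Therefore
\[
X\le\frac{8L\Delta_{t-1}}{\tau}+\frac{\|w\|_2^2}{2\tau^2}.
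\]
If $|\psi_j|\le L$, then $\omega_j\le e^{-L}$. Otherwise $x_j\psi_j\ge L\tanh(L)\,\omega_j\ge3L\omega_j/4$. Hence $\sum_j\omega_j\le de^{-L}+4X/(3L)$, which gives a).

b) Let $\theta=16\nu_K^2/\eta^2$, and let $Z_t$ be the sum of the $N_j$ over the first $t$ iterations. We show by induction that $|U_t|\le(1+\theta)^t(|U_0|+Z_t)$. If this holds for $t-1$, then the set whose closure is taken in iteration $t$ has size at most $(1+\theta)^{t-1}(|U_0|+Z_t)\le B\le K$. Lemma~\ref{lem:closure} then gives the bound for $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition \eqref{eq:cond} says that $16\nu_K^2/\eta^2\le1/L$. In particular $M\le\nu_K<\eta/4$.

Fix $i\in\Lambda$ and $t\ge1$, and condition on $w$ and on the coefficients other than $a_i$. Then $f=f_0+a_i\phi_i$ with $f_0$ fixed. By Lemma~\ref{lem:detect}, the conditional expectation of $\one_{\mathcal G}|a_i|\one_{\{i\notin U_t\}}$ is at most
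\[
\int_{-A}^A|u|\,p(u)\big(F(u)+e^{-2L}\big)\,du\le49\beta L\tau_t+Ae^{-2L}\le50\beta L\tau_t.
\]
Here we used $A\le2^L\tau_t$. Summing over $i$ gives
\begin{equation}\label{eq:missed}
\E[\one_{\mathcal G}\Delta_t]\le50\beta kL\tau_t.
\end{equation}
This also holds for $t=0$, since $\Delta_0\le kA$ on $\mathcal G$.

The event $\mathcal G$ is determined before any sampling. So Lemma~\ref{lem:size}a), \eqref{eq:missed} and $\tau_{t-1}=2\tau_t$ give
\[
\E[\one_{\mathcal G}Z]\le100LT\,(1+1100\beta kL+k)\le110100\,\beta kL^3.
\]
By Markov's inequality, with probability at least $\PP(\mathcal G)-\alpha$ the event $\mathcal G$ holds together with
\[
Z\le220200\,\beta kL^3/\alpha\qquad\text{and}\qquad\Delta_T\le100\beta kL\tau_T/\alpha.
\]
The second inequality is b). The first gives $(1+1/L)^TZ\le eZ\le K$, so a) follows from Lemma~\ref{lem:size}b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
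Since $K\le2\cdot10^6\beta kL^3/\alpha$, conditions \eqref{eq:mono} and \eqref{eq:new} imply \eqref{eq:cond}. Also $\PP(\mathcal G)=1$. As $L\ge4$, we have $L2^{-L}\le2^{-L/2}$, so Theorem~\ref{thm:main}b) gives
\[
\Delta_T\le100\beta kA\,2^{-L/2}/\alpha\le A/(2R).
\]
Hence $\Lambda\subseteq U_T$ and $\Phi\hat a=f$. If the atoms indexed by $U_T$ are independent, this forces $\hat a=a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Below, $C$ denotes absolute constants that do not depend on $c$. Note that $\nu=\zeta^2L^{-4}$, $\zeta\ge1/d$ and $e^{-L}\le2^{-L}\le d^{-3}$. Take $K=2k$. For small $c$, \eqref{eq:mono} gives
\begin{equation}\label{eq:growth}
M\le\nu_K\le\sqrt2\,\nu<\eta/4,\qquad(1+16\nu_K^2/\eta^2)^T\le e^{C\zeta^4}.
\end{equation}

For each $j$, the variable $\ip{f+\nu z}{\phi_j}-a_j$ is a centered Gaussian with variance at most $2\nu^2$. Let $\mathcal H$ be the event that all these variables are at most $A/2$ in absolute value. Its complement has probability at most $2de^{-4L}\le1/d$. On $\mathcal H$ we have $U_0\subseteq\Lambda$, and $|a_j|\le A$ for $j\notin U_0$.

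Fix $i\in\Lambda$ and put $q_t=\PP(|a_i|\le A,\ i\notin U_t)$. Condition on the other coefficients. Let $\gamma_u$ be the density of $Y=f+\nu z$ given $a_i=u$. The set $U_0$ is a function of $Y$. Only the component of $Y$ along $\phi_i$ depends on $u$, so
\[
\int_{\R^n}\sup_{|u|\le A}\gamma_u(Y)\,dY=1+\frac{2A}{\nu\sqrt{2\pi}}\le8\sqrt L.
\]
For $t\ge1$, let $F_Y$ be the function given by Lemma~\ref{lem:detect} for the initial set $U_0(Y)$. The density of $a_i$ is at most $1$. Hence the conditional probability of the event defining $q_t$ is at most
\[
e^{-2L}+\int_{\R^n}\int_{-A}^A\gamma_u(Y)F_Y(u)\,du\,dY\le e^{-2L}+8\sqrt L\cdot49L\tau_t.
\]
Thus $q_t\le e^{-2L}+400L^{3/2}\tau_t$. This also holds for $t=0$, since $q_0\le A=\tau_0$. Summing over $i\in\Lambda$, and using $Ae^{-2L}\le\tau_te^{-L}\le\nu\tau_t$, we obtain
\[
\PP\big(\mathcal H\cap\{\Lambda\not\subseteq U_T\}\big)\le ke^{-2L}+Ck\nu L^2d^{-3}\le C/d,
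\qquad
\E[\one_{\mathcal H}\Delta_t]\le Ck\nu L^2\tau_t.
\]
Lemma~\ref{lem:size}a) now gives
\[
\E[\one_{\mathcal H}Z]\le100L^2\big(de^{-L}+Ck\nu L^2\big)\le Ck\nu L^4=Ck\zeta^2.
\]
So, with probability at least $1-C\zeta$, the event $\mathcal H$ holds, $\Lambda\subseteq U_T$, and $Z\le\zeta k$. In that case \eqref{eq:growth} shows that the number $B$ of Lemma~\ref{lem:size}b) satisfies
\[
B\le e^{C\zeta^4}(1+\zeta)k\le(1+2\zeta)k\le K
\]
for small $c$. Hence $|U_T|\le(1+2\zeta)k$. Finally, $\Lambda\subseteq U_T$ implies $\Phi\hat a=f$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spikes}]
Here $d=2n$ and $\nu_k\le\sqrt{2k/n}$, so $\zeta\to0$. Tao \cite{Tao} proved that, for prime $n$, every nonzero function $h$ on $\mathbb Z/n\mathbb Z$ satisfies $|\supp h|+|\supp\hat h|\ge n+1$. A linear dependence among $s$ spikes and $s'$ real sinusoids therefore requires $s+2s'\ge n+1$. So every set of at most $n/2$ atoms is independent. For large $n$, the set $U_T$ in Theorem~\ref{thm:gauss} has at most $n/2$ elements and contains $\Lambda$. Hence $\hat a=a$.
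\end{proof}

\begin{thebibliography}{99}
\bibitem{YH} M. Yang and F. de Hoog, ``New coherence and RIP analysis for weak orthogonal matching pursuit,'' arXiv:1405.3354, 2014.
\bibitem{Mo} Q. Mo, ``A sharp restricted isometry constant bound of orthogonal matching pursuit,'' arXiv:1501.01708, 2015.
\bibitem{Tropp08} J. A. Tropp, ``On the conditioning of random subdictionaries,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 25, 2008.
\bibitem{CP} E. J. Cand\`es and Y. Plan, ``Near-ideal model selection by $\ell_1$ minimization,'' \emph{Ann. Statist.}, vol. 37, 2009.
\bibitem{KDB} P. Kuppinger, G. Durisi, and H. B\"olcskei, ``Where is randomness needed to break the square-root bottleneck?'' arXiv:1004.3878, 2010.
\bibitem{Schnass} K. Schnass, ``Average performance of orthogonal matching pursuit (OMP) for sparse approximation,'' arXiv:1809.06684, 2018.
\bibitem{SV} K. Schnass and P. Vandergheynst, ``Average performance analysis for thresholding,'' \emph{IEEE Signal Process. Lett.}, vol. 14, 2007.
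\bibitem{Tropp10} J. A. Tropp, ``The sparsity gap: Uncertainty principles proportional to dimension,'' arXiv:1003.0415, 2010.
\bibitem{DL} P. L. Dragotti and Y. M. Lu, ``On sparse representation in Fourier and local bases,'' arXiv:1310.6011, 2013.
\bibitem{KM} C. K\"ummerle and D. G. Mixon, ``Explicit restricted isometries with $k=m^{2/3-o(1)}$,'' arXiv:2611.14475, 2026.
\bibitem{Civril} A. \c{C}ivril, ``Sparse approximation is provably hard under coherent dictionaries,'' arXiv:1702.02885, 2017.
\bibitem{AK} E. Amaldi and V. Kann, ``On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems,'' \emph{Theoret. Comput. Sci.}, vol. 209, 1998.
\bibitem{WY} Y. Wang and W. Yin, ``Sparse signal reconstruction via iterative support detection,'' \emph{SIAM J. Imaging Sci.}, vol. 3, 2010.
\bibitem{GHS} U. Ghai, E. Hazan, and Y. Singer, ``Exponentiated gradient meets gradient descent,'' in \emph{Proc. Algorithmic Learning Theory}, 2020.
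\bibitem{BV} R. Beier and B. V\"ocking, ``Typical properties of winners and losers in discrete optimization,'' \emph{SIAM J. Comput.}, vol. 35, 2006.
\bibitem{Dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, ``Generalization in adaptive data analysis and holdout reuse,'' in \emph{Advances in Neural Information Processing Systems}, 2015.
\bibitem{IWK} I. Issa, A. B. Wagner, and S. Kamath, ``An operational approach to information leakage,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{Pisier} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{Tao} T. Tao, ``An uncertainty principle for cyclic groups of prime order,'' \emph{Math. Res. Lett.}, vol. 12, 2005.
\end{thebibliography}
\end{document}
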